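# Agnostic Learning of Mixed Linear Regression via One Tangent Step: Parametric Rate and Near-Optimal Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how to fit a mixture of $k$ linear regressions with Gaussian design in $\mathbb R^d$ to data from an arbitrary distribution. The weights, coefficient vectors and noise variances are unknown, and no separation or minimum weight is assumed. Let $\mathrm{opt}$ be the total variation distance from the data distribution to the best such mixture. We give an algorithm that outputs a $k$-component mixture with error $O(k\cdot\mathrm{opt}\log(e/\mathrm{opt}))+\varepsilon$. It uses $O(k^2(d+k\log(k/\varepsilon))/\varepsilon^2)$ samples and runs in polynomial time for every fixed $k$. To our knowledge, this is the first efficient estimator that attains the parametric rate $\sqrt{d/n}$ for $k\ge3$ without separation, even when $\mathrm{opt}=0$. A statistical query lower bound shows that the factor $\log(1/\mathrm{opt})$ cannot be removed in that model of computation. The guarantee extends to an unknown design covariance when only the law of the response is misspecified.

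## 1. Introduction

Regression data often come from several unlabeled subpopulations, each with its own linear relation. This occurs in econometrics (Quandt, 1972), in model-based clustering (De Veaux, 1989) and in mixtures of experts (Jordan and Jacobs, 1994). The basic model for such data is
$$
y=\langle\beta_Z,x\rangle+\sigma_Z\xi,\qquad x\sim N(0,I_d),\quad \xi\sim N(0,1),\quad \Pr(Z=j)=w_j. \tag{1}
$$
Here $x,\xi,Z$ are independent, and the label $Z\in\{1,\dots,k\}$ is not observed. We write $P_\theta$ for the law of $(x,y)$ under $\theta=(w_j,\beta_j,\sigma_j)_{j\le k}$. For an integer $B\ge1$, the parameter set $\Theta$ consists of all $\theta$ with $\|\beta_j\|\le2^B$ and $2^{-B}\le\sigma_j\le2^B$. The bit length $B$ will affect only the running time.

Model (1) includes several settings that are usually studied separately:

- **Symmetric mixed regression**, where $k=2$ and $\beta_1=-\beta_2$, a close relative of phase retrieval.
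- **Over-specified mixtures**, where components nearly coincide or have very small weights.
- **Regression with scale-mixture noise**, where several components share one coefficient vector.

The parameters cannot be estimated stably over this whole class, and real data rarely follow (1) exactly. We therefore observe i.i.d. samples from an arbitrary distribution $\mathcal D$ and seek a $k$-component mixture whose total variation distance to $\mathcal D$ is comparable to
$$
\mathrm{opt}=\min_{\theta\in\Theta}\mathrm{TV}(\mathcal D,P_\theta).
$$

For fixed $k$ and $B$, minimum distance estimation over a net of $\Theta$ has error $3\,\mathrm{opt}+\varepsilon$ with $\widetilde O(d/\varepsilon^2)$ samples. It takes time exponential in $d$. Spectral methods are fast, but without separation they locate the coefficient vectors only to accuracy $(d/n)^{1/4}$. We ask whether a polynomial-time algorithm can have both the parametric rate and an error nearly linear in $\mathrm{opt}$.

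### 1.1 Our Contributions

We answer this question affirmatively. From
$$
O\big(k^2(d+k\log(k/\varepsilon))/\varepsilon^2\big)
$$
samples, and in time $(k/\varepsilon)^{O(k^2)}\mathrm{poly}(d,B)$, our algorithm returns a mixture of at most $k$ regressions with
$$
\mathrm{TV}(P_{\hat\theta},\mathcal D)\le Ck\cdot\mathrm{opt}\log(e/\mathrm{opt})+\varepsilon .
$$
All constants are universal. The sample size does not depend on the signal-to-noise ratios, and its leading term has no logarithmic factor. The algorithm does not need to know $\mathrm{opt}$.

We also prove lower bounds. Every estimator needs $\Omega(d/\varepsilon^2)$ samples. Every efficient statistical query algorithm has error $\Omega(\mathrm{opt}\log(1/\mathrm{opt}))$, already for $k=3$. A low-degree calculation gives evidence that efficient algorithms also need the factor $k^2$.

| Method | Samples | Error from misspecification | Restriction |
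|---|---|---|---|
| Minimum distance over a net | $\widetilde O(d/\varepsilon^2)$ | $3\,\mathrm{opt}$ | time exponential in $d$ |
| Diakonikolas and Kane (2024) | $\mathrm{poly}(d)\,\varepsilon^{-O(\mathrm{SNR}^2)}$ | not treated | improper |
| Bakshi et al. (2022) | $(d/\varepsilon)^{O_k(1)}$ | $\mathrm{opt}^{c_k}$ | outputs a general Gaussian mixture |
| Liu and Moitra (2022) | $(d/\varepsilon)^{O_k(1)}$ | $\widetilde O(\mathrm{opt})$ | non-degenerate mixtures |
| This work | $O((d+\log(1/\varepsilon))/\varepsilon^2)$ | $O(\mathrm{opt}\log(e/\mathrm{opt}))$ | none on $\theta\in\Theta$ |

*Table 1: Density estimation in model (1) for fixed $k$ and $B$. Here $\mathrm{SNR}=\max_j\|\beta_j\|/\sigma$ for a common noise level $\sigma$.*

### 1.2 Related Literature

Three lines of research are close to this work.

First, mixed regression has a large algorithmic literature. Optimal parameter rates are known for two components (Chen, Yi and Caramanis, 2014; Kwon, Ho and Caramanis, 2021). Kwon and Caramanis (2020) treat separated components given a warm start. Li and Liang (2018), Chen, Li and Song (2020), Diakonikolas and Kane (2020, 2024) and the recent preprint arXiv:2612.50967 work toward running times polynomial in $k$. Our running time is exponential in $k^2$, so we do not improve on that aspect. We know of no density estimation guarantee in this line that has order $d/\varepsilon^2$ for all $\theta$ or that tolerates misspecification.

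Our initialization moves a candidate inside a subspace estimated from weighted second moments, as in the moment descent of Li and Liang and of Chen, Li and Song. Weighting by the indicator of a small response is the null initialization for phase retrieval (Chen, Fannjiang and Liu, 2018).

Second, our reweighting of the covariates is a standard tool of robust estimation (Diakonikolas et al., 2016). For $k=1$, Diakonikolas, Kong and Stewart (2019) obtain error $O(\eta\log(1/\eta))$ under an $\eta$ fraction of corruptions from nearly linearly many samples. Since $P_\theta$ is a Gaussian mixture in $\mathbb R^{d+1}$, the robust algorithms of Bakshi et al. (2022) and Liu and Moitra (2022) apply to it, at the costs shown in Table 1.

Finally, improving a pilot estimator by one linearized step is classical (Bickel, 1975). For low-rank tensors, Luo and Zhang (2023) show that one tangent-space fit suffices once the pilot's relative error is about the square root of the target. Doss et al. (2023) asked for an efficient estimator with rate $\sqrt{d/n}$ for Gaussian location mixtures with bounded means. He and Cheng (2026) gave one by recovering the moment components that involve exactly one direction missed by a spectral estimate. Our correction step uses the same principle. Our components, however, lie at exponentially different scales and the data are contaminated. We therefore replace moments by bounded tests and fit in an $L^1$ norm.

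### 1.3 Organization of the Paper

Section 2 presents the algorithm, and Section 3 gives the upper and lower bounds. Section 4 derives the learning guarantees. Section 5 bounds the running time, and Section 6 concludes. The proofs are in Appendices A and B.

### 1.4 Notation and Preliminaries

We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The orthogonal projection onto $V$ is $\Pi_V$. For a measure $P$, we write $P[f]=\int f\,dP$. The letters $C,c$ denote universal positive constants that may change between occurrences.

The $N(0,\sigma^2)$ density is $\varphi_\sigma$, and $\varphi=\varphi_1$. Densities of $(x,y)$ are taken with respect to $\mu=N(0,I_d)\otimes\text{Lebesgue}$. A single regression $G_{\beta,\sigma}$ thus has density $\varphi_\sigma(y-\langle\beta,x\rangle)$. We write $P_\theta^\Sigma$ for model (1) with $x\sim N(0,\Sigma)$. The target parameter is $\theta^*=(w_j,\beta_j,\sigma_j)_j$, and $P^*=P_{\theta^*}$. Finally, $\ell(t)=t\log(e/t)$, which is increasing on $[0,1]$.

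## 2. Algorithm

Section 2.1 describes the geometric facts behind the method, and Section 2.2 gives the procedure.

### 2.1 The Geometry of Mixed Regression

For $b\in\mathbb R^d$ and $s>0$, define a slab and its moment matrix by
$$
S(b,s)=\{(x,y):|y-\langle b,x\rangle|\le s\},\qquad M(b,s)=P^*\big[1_{S(b,s)}(I-xx^\top)\big].
$$

**Lemma 1 (Slab Matrices).** *Let $t_j=s/(\sigma_j^2+\|\beta_j-b\|^2)^{1/2}$. Then*
$$
M(b,s)=\sum_j\frac{2w_jt_j^3\varphi(t_j)}{s^2}(\beta_j-b)(\beta_j-b)^\top .
$$

Every term is positive semidefinite, so no component can cancel another.

Next we linearize the model. A *base point* consists of a subspace $V$ of dimension at most $k$ and a mixture $(\tilde w_j,\tilde\nu_j,\tilde\sigma_j)_{j\le k'}$ with $k'\le k$ and $\tilde\nu_j\in V$. For a matrix $U=[u_1,\dots,u_{k'}]$ with columns in $V^\perp$, put
$$
\theta(U)=(\tilde w_j,\ \tilde\nu_j+\tilde\sigma_ju_j,\ \tilde\sigma_j)_{j\le k'},\qquad
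\psi_j(x,y)=-\tilde w_j\tilde\sigma_j\,\varphi_{\tilde\sigma_j}'(y-\langle\tilde\nu_j,x\rangle).
$$
The vector $\psi=(\psi_j)_j$ depends only on $(\Pi_Vx,y)$, and $\int\|\psi\|\,d\mu\le1$.

**Lemma 2 (Linearization).** *For any two such matrices $U,U'$,*
$$
2\,\mathrm{TV}(P_{\theta(U)},P_{\theta(U')})\le\int\|(U-U')\psi\|\,d\mu+\frac12\sum_j\tilde w_j(\|u_j\|^2+\|u_j'\|^2).
$$

The first term can be measured with bounded tests whose number does not depend on $d$. For $\gamma>0$, let $\mathcal T$ be the set of $k'\times k'$ matrices with entries in $(\gamma/k)\mathbb Z\cap[-2\sqrt k,2\sqrt k]$. For $T\in\mathcal T$, let $h_T=T\psi/\|T\psi\|$, with $0/0=0$.

**Lemma 3 (Norming Tests).** *Every $E\in\mathbb R^{d\times k'}$ with $\|E\|\le2\sqrt k$ satisfies*
$$
\int\|E\psi\|\,d\mu\le\max_{T\in\mathcal T}\Big\|E\int\psi h_T^\top d\mu\Big\|_*+2\gamma .
$$

### 2.2 Multiscale Search and the Tangent Step

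The algorithm uses four independent batches of $n$ samples. Steps 1–4 depend on a guess $\lambda$ of the error level. Set $\eta=\ell^{-1}(\lambda)$ and $\gamma=C_1\lambda$, where $C_1\ge1$ is the constant in Proposition 1 below.

**Reweighting (Step 1).** Given a batch $z_i=(x_i,y_i)$, minimize $\|\frac1n\sum_ia_ix_ix_i^\top-I\|$ up to additive error $\lambda$, subject to
$$
a\in[0,1]^n,\qquad \sum_i(1-a_i)\le2\eta n,\qquad a_i=0\ \text{ if }\ \|x_i\|^2>2n .
$$
Set $a=0$ if this is infeasible. Let $\hat P$ put mass $a_i/n$ at $z_i$. Batches 1 and 3 give $\hat P_1$ and $\hat P_3$.

**Multiscale search (Step 2).** Let $W(b,s)$ be the span of the eigenvectors for the $\min(k,d)$ largest eigenvalues of $\hat P_1[1_{S(b,s)}(I-xx^\top)]$. We use two operations on a finite list $\mathcal L\subset\mathbb R^d$.

- $\mathrm{Refine}(\mathcal L,s,\zeta)$ replaces each $b\in\mathcal L$ by the points $b+v$, where $v$ ranges over a $\zeta s$-net of the ball of radius $s$ in $W(b,s)$. The net has at most $(C/\zeta)^k$ points.
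- $\mathrm{Prune}(\mathcal L,s)$ discards each $b$ with $\hat P_1(S(b,s))<2\gamma$. From the rest, it greedily selects points at pairwise distance greater than $2s/\gamma$, stopping after at most $k$.

Start with $\mathcal L_{2^B}=\{0\}$, and let $L=\lceil\log_2(3/\gamma)\rceil$. For $s=2^B,2^{B-1},\dots,2^{1-B}$, compute $\mathrm{Prune}(\mathcal L_s,s)$ and then apply $\mathrm{Refine}(\cdot,t,1/4)$ successively for $t=2^Ls,2^{L-1}s,\dots,s$. Call the result $\mathcal L_{s/2}$.

**Choice of scales (Step 3).** Let $N=\max_s|\mathcal L_s|$. For a point $z$, let $s(z)$ be the smallest scale $s$ with $z\in\bigcup_{b\in\mathcal L_s}S(b,s)$, or $\infty$ if there is none. Retain a scale $s$ if $s(z)\le s\le16Ns(z)$ for one of the first $\lceil\gamma^{-1}\log(100k)\rceil$ points $z$ of batch 2. The pilot list is
$$
\mathcal C=\{(c,s):s\text{ is retained},\ c\in\mathrm{Refine}(\mathcal L_s,s,\gamma)\}.
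$$

**Tangent step (Step 4).** Enumerate base points as follows. Choose $k'\le k$ pairs $(c_j,s_j)\in\mathcal C$, allowing repetition, and set $V=\mathrm{span}(c_j)_j$. For each $j$, choose

- $\tilde\nu_j$ from a $(\gamma s_j/2)$-net of the ball in $V$ with center $c_j$ and radius $s_j$;
- $\tilde\sigma_j$ from $\{(s_j/2)(1+\gamma)^i:i\ge0\}\cap[s_j/2,2s_j]$;
- an integer in $[1,1/\gamma]$.

Normalize the integers to obtain the weights $\tilde w_j$. For each base point, find $\hat U$ that minimizes
$$
F(U)=\max_{T\in\mathcal T}\Big\|\hat P_3[\Pi_{V^\perp}x\,h_T^\top]-U\int\psi h_T^\top d\mu\Big\|_* \tag{2}
$$
up to additive error $3\gamma$, subject to
$$
u_j\in V^\perp,\qquad\|u_j\|\le1,\qquad\tilde w_j\|u_j\|^2\le1000\gamma . \tag{3}
$$
This is a convex program. Record $\theta(\hat U)$ as a candidate.

**Summary.** The complete procedure is Algorithm 1.

> **Algorithm 1.** Input: $k,B,\varepsilon$ and four batches of $n$ samples.
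>
> 1. Initialize the candidate list with $G_{0,1}$.
> 2. Run Steps 1–4 for each $\lambda=2^i\varepsilon/k$, $i\ge0$, such that $4000kC_1\lambda\le1$.
> 3. Let $\mathcal A$ consist of the sets $\{p>p'\}$, where $p,p'$ are candidate densities. Let $P_n$ be the empirical measure of batch 4.
> 4. Output a candidate $\hat\theta$ that minimizes $\max_{A\in\mathcal A}|P_{\theta}(A)-P_n(A)|$ up to additive error $\varepsilon$.

## 3. Theoretical Analysis

### 3.1 The Slab Accuracy Property

Step 2 reuses one batch at every scale, so it needs a uniform guarantee.

**Definition 1 (Slab Accuracy).** A measure $\hat P$ is *$\gamma$-slab accurate* if, for all $b$ and $s$,
$$
|(\hat P-P^*)(S(b,s))|\le\gamma,\qquad\big\|(\hat P-P^*)[1_{S(b,s)}(I-xx^\top)]\big\|\le\gamma .
$$

**Proposition 1 (Accuracy of Reweighting).** *There are universal constants $C_0,C_1\ge1$ with the following property. Suppose that $\lambda=\ell(\eta)\le1/(10k)$, $\mathrm{TV}(\mathcal D,P^\Sigma_{\theta^*})\le\eta$, $\|\Sigma-I\|\le\lambda$ and $n\ge C_0d/\lambda^2$. Then each statement below holds with probability at least $0.99$ for the measure $\hat P$ of Step 1.*

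*(a) $\hat P$ is $C_1\lambda$-slab accurate.*

*(b) Fix a subspace $V$ of dimension at most $k$ and a finite family $\mathcal H$ of functions of $(\Pi_Vx,y)$ with values in the unit ball of $\mathbb R^{k'}$, $k'\le k$. Then*
$$
\max_{h\in\mathcal H}\|(\hat P-P^*)[xh^\top]\|_*\le C\big(k\lambda+\sqrt{k\log|\mathcal H|/n}\big).
$$

### 3.2 Main Results

In Theorems 1 and 2 we assume $4000k\gamma\le1$, as Algorithm 1 ensures. Call component $j$ *heavy* if $w_j\ge2000\gamma$, and *light* otherwise.

**Theorem 1 (Pilot Estimates).** *We always have $|\mathcal C|\le(k/\gamma)^{O(k)}$. Suppose that $\hat P_1$ is $\gamma$-slab accurate, $\mathrm{TV}(\mathcal D,P_{\theta^*}^\Sigma)\le\gamma$ and $\|\Sigma-I\|\le\gamma$. With probability at least $0.99$ over batch 2, the list $\mathcal C$ contains, for every heavy $j$, a pair $(c_j,s_j)$ with*
$$
s_j/2<\sigma_j\le s_j,\qquad w_j\|\beta_j-c_j\|^2\le484\gamma\sigma_j^2 . \tag{4}
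$$

The pilot error in (4) has order $\sqrt\gamma$. Its weighted square is the remainder in Lemma 2, so one linear fit can reduce the error to order $\gamma$.

**Theorem 2 (One Tangent Step).** *Suppose $\mathcal C$ contains pairs satisfying (4) for all heavy $j$. Then Step 4 enumerates a base point, determined by $\mathcal C$ and $\theta^*$ alone, whose candidate satisfies*
$$
\mathrm{TV}(P_{\theta(\hat U)},P^*)\le Ck\gamma+\Delta,\qquad \Delta=\max_{T\in\mathcal T}\|(\hat P_3-P^*)[xh_T^\top]\|_* .
$$

**Theorem 3 (Guarantee for Algorithm 1).** *Let $0<\varepsilon\le1/4$. Suppose $\mathrm{TV}(\mathcal D,P^\Sigma_{\theta^*})=\eta^*$ for some $\theta^*\in\Theta$ and some $\Sigma$ with $\|\Sigma-I\|\le\varepsilon/k$. If*
$$
n\ge Ck^2\big(d+k\log(k/\varepsilon)\big)/\varepsilon^2, \tag{5}
$$
*then, with probability at least $0.95$,*
$$
\mathrm{TV}(P_{\hat\theta},P_{\theta^*})\le C\big(k\,\ell(\eta^*)+\varepsilon\big).
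$$

**Remark 1 (Light Components).** The algorithm need not locate the light components. They enter (2) as misspecification of total mass $O(k\gamma)$. The boundedness of the tests $h_T$ keeps this misspecification from being amplified, even when the functions $\psi_j$ are almost linearly dependent.

### 3.3 Optimality

A statistical query of tolerance $\tau$ submits a function $f$ with values in $[-1,1]$ and receives a number within $\tau$ of $\mathcal D[f]$. Let $Q=G_{0,1}$.

**Theorem 4 (Lower Bounds).** *Let $k\ge3$ and $2^B\ge4k$.*

*(a) Let $d\ge C$ and $\varepsilon\le c$. Any estimator that has error at most $\varepsilon$ with probability $2/3$ under every $P_\theta$, $\theta\in\Theta$, needs $cd/\varepsilon^2$ samples.*

*(b) For every integer $m\ge1$ there is $c_m>0$ such that the following holds for all sufficiently small $\eta$ and all $d\ge d_0(m,\eta)$. No algorithm making $d^m$ statistical queries of tolerance $d^{-m}$ has error at most $c_m\eta\log(1/\eta)$ with probability $2/3$ on every $\mathcal D$ with $\mathrm{opt}\le\eta$.*

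*(c) Let $\varepsilon\le1/8$, $d\ge Ck^2$ and $n=\lfloor2^{-15}k^2d/\varepsilon^2\rfloor$. There is a prior on $\Theta$ such that $\mathbb P=\mathbb E_\theta P_\theta^{\otimes2n}$ and $\mathbb Q=Q^{\otimes2n}$ satisfy*
$$
\mathbb P[f]\le2^{k^2}\,\mathbb Q[f^2]^{1/2}
$$
*for every polynomial $f$ of degree at most $d/16$. On the other hand, suppose a proper learner has error at most $\varepsilon$ with probability $2/3$ from $n$ samples under every $P_\theta$. With polynomial overhead, it yields a randomized test $f\in\{0,1\}$ with $\mathbb P[f]\ge1/2$ and $\mathbb Q[f^2]\le e^{-cd}$.*

**Remark 2 (Scope of the Lower Bounds).** Part (a) applies to all estimators, and part (b) to statistical query algorithms. The low-degree heuristic predicts that efficient tests cannot beat such polynomials by an exponential factor (Kunisky, Wein and Bandeira, 2019; Ding et al., 2025). Part (c) is therefore evidence, but not a proof, that polynomial-time learners need $k^2d/\varepsilon^2$ samples.

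## 4. Implications in Statistics and Machine Learning

### 4.1 Agnostic Proper Learning

In the first setting, both the covariates and the responses may be contaminated.

**Corollary 1 (Agnostic Learning).** *Let $\mathcal D$ be any distribution on $\mathbb R^{d+1}$, and let $0<\varepsilon\le1/4$. From $O(k^2(d+k\log(k/\varepsilon))/\varepsilon^2)$ samples, in time $(k/\varepsilon)^{O(k^2)}\mathrm{poly}(d,B)$, one can compute a mixture $\hat\theta$ of at most $k$ regressions such that, with probability at least $0.9$,*
$$
\mathrm{TV}(P_{\hat\theta},\mathcal D)\le Ck\cdot\mathrm{opt}\log(e/\mathrm{opt})+\varepsilon .
$$

### 4.2 Unknown Design Covariance

In the second setting, the covariates are Gaussian with unknown covariance, and the conditional law of $y$ is arbitrary. Learning the law of $x$ would take order $d^2/\varepsilon^2$ samples. The conditional law needs no more samples than before.

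**Corollary 2 (Conditional Density Estimation).** *Suppose the $x$-marginal of $\mathcal D$ is $N(0,\Sigma_0)$ for an unknown $\Sigma_0\succ0$. Define*
$$
\mathrm{err}(\theta)=\mathbb E_x\,\mathrm{TV}\big(\mathcal D(\cdot\mid x),P_\theta(\cdot\mid x)\big).
$$
*Let $\mathrm{opt}$ be its minimum over mixtures with $\|\Sigma_0^{1/2}\beta_j\|\le2^B$ and $2^{-B}\le\sigma_j\le2^B$. With the sample size, time and probability of Corollary 1, one can compute $\hat\theta$ with $\mathrm{err}(\hat\theta)\le Ck\cdot\mathrm{opt}\log(e/\mathrm{opt})+\varepsilon$.*

## 5. Computational Complexity

We count real arithmetic operations, evaluations of elementary functions and Gaussian draws at unit cost, and eigendecompositions at polynomial cost. Take $n$ of the order in (5). Since $\gamma\ge\varepsilon/k$, Steps 2 and 3 take time $(k/\varepsilon)^{O(k)}\mathrm{poly}(n,B)$. The nets can be taken from cubic lattices.

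The numbers of base points, tests and sets in $\mathcal A$ are each $(k/\varepsilon)^{O(k^2)}$. Both convex programs have polynomially bounded diameters and Lipschitz constants, so projected subgradient descent solves them to the required accuracy.

The integrals are computed by simulation. Row $j$ of $\int\psi h_T^\top d\mu$ is $\tilde w_j\mathbb E[\xi h_T^\top]$ under $G_{\tilde\nu_j,\tilde\sigma_j}$, where $\xi$ is the standardized residual. Entrywise accuracy $\gamma/k^2$ changes $F$ by at most $\gamma$ on the set (3). Solving the simulated program to accuracy $\gamma$ therefore solves (2) to accuracy $3\gamma$. The probabilities $P_\theta(A)$ are simulated to accuracy $\varepsilon/2$. With $\mathrm{poly}(k/\varepsilon)$ draws per integral, all simulations succeed with probability at least $0.99$.

The total time is $(k/\varepsilon)^{O(k^2)}\mathrm{poly}(d,B)$.

## 6. Conclusion and Discussions

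For fixed $k$, mixtures of linear regressions with Gaussian design can be learned properly, agnostically and in polynomial time at the parametric rate. No separation or minimum weight is required.

Several questions remain. First, we do not know whether the factor $k$ in front of $\mathrm{opt}$ is necessary, or whether an improper learner can have our sample size in time polynomial in $k$. Second, our use of independent batches covers i.i.d. contamination but not an adversary who inspects the whole sample. Finally, Lemma 1 relies on a Gaussian design and the absence of intercepts. Other designs need a different source of positivity.

## Appendix A. Proofs

We use two standard facts (Vershynin, 2018, Chapters 4, 7 and 8).

**(F1)** An $m\times d$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$. For $n\ge d$, the empirical second moment of $n$ standard Gaussian vectors is within $C\sqrt{d/n}$ of $I$ with probability at least $0.999$.

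**(F2)** For a class of sets of VC dimension $D$, fixed points $z_i$, reals $t_i$ and independent random signs $\epsilon_i$,
$$
\mathbb E\sup_S\Big|\sum_i\epsilon_it_i1_S(z_i)\Big|\le C\sqrt D\,\|t\|.
$$
This is Dudley's bound combined with the VC entropy bound for the probability measure with masses $t_i^2/\|t\|^2$. Slabs are intersections of two halfspaces, so they have $D=O(d)$.

### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** Under component $j$, put $v=\beta_j-b$ and $r=y-\langle b,x\rangle$. Then $r\sim N(0,\tau^2)$ with $\tau^2=\sigma_j^2+\|v\|^2$. Gaussian conditioning gives
$$
\mathbb E[I-xx^\top\mid r]=(1-r^2/\tau^2)\,vv^\top/\tau^2 .
$$
Now use $\int_{-t}^t(1-u^2)\varphi(u)\,du=2t\varphi(t)$ with $t=s/\tau$. ∎

**Proof of Lemma 2.** Since $\int|\varphi''|\le1$, Taylor's formula gives
$$
\int|\varphi_\sigma(r-\sigma a)-\varphi_\sigma(r)+\sigma a\varphi_\sigma'(r)|\,dr\le a^2/2 .
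$$
Take $a=\langle u_j,x\rangle$ and average over $x$ and $j$. The density of $P_{\theta(U)}$ is then within $\frac12\sum_j\tilde w_j\|u_j\|^2$, in $L^1(\mu)$, of the density of $P_{\theta(0)}$ plus $\langle x,U\psi\rangle$. The same holds for $U'$.

The vector $(U-U')\psi$ lies in $V^\perp$ and depends only on $(\Pi_Vx,y)$. Integrating first over $\Pi_{V^\perp}x$ gives $\int|\langle x,(U-U')\psi\rangle|\,d\mu\le\int\|(U-U')\psi\|\,d\mu$. ∎

**Proof of Lemma 3.** Let $T_0=(E^\top E)^{1/2}$. The polar decomposition provides $A$ with $\|A\|\le1$ and $A^\top E=T_0$. Rounding entries toward zero gives $T\in\mathcal T$ with $\|T-T_0\|\le\gamma$. Since $\int\|\psi\|\,d\mu\le1$,
$$
\Big\|E\int\psi h_T^\top d\mu\Big\|_*\ge\int\langle T_0\psi,h_T\rangle\,d\mu\ge\int\|T\psi\|\,d\mu-\gamma\ge\int\|T_0\psi\|\,d\mu-2\gamma .
$$
Finally, $\|T_0\psi\|=\|E\psi\|$. ∎

### A.2 Proof of Proposition 1

Couple the sample with i.i.d. points $z_i^\circ=(x_i^\circ,y_i^\circ)$ from $P^\Sigma_{\theta^*}$, so that the events $z_i\ne z_i^\circ$ are independent and have probability at most $\eta$. Let $P_n^\circ$ be the empirical measure of the $z_i^\circ$. We bound the three terms in
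$$
\hat P-P^*=(\hat P-P_n^\circ)+(P_n^\circ-P_{\theta^*}^\Sigma)+(P_{\theta^*}^\Sigma-P^*).
$$
Each random event used below has probability at least $0.999$ for suitable constants.

For (a), it suffices to test the functions $1_S$ and $1_S\langle v,x\rangle^2$, where $S$ is a slab and $\|v\|=1$. For (b), by duality, it suffices to test
$$
f_{A,h}=\langle A^\top x,h\rangle,\qquad A\in\mathbb R^{d\times k'},\quad\|A\|\le1 .
$$
Note that $|f_{A,h}|\le\|A^\top x\|$.

**A bound on subsets.** Define
$$
\Xi=\max_{\emptyset\ne J\subseteq[n]}\frac{\|\sum_{i\in J}x_i^\circ x_i^{\circ\top}\|}{d+|J|\log(en/|J|)} .
$$
Apply (F1) with $t^2=4m\log(en/m)+2u$ to the at most $(en/m)^m$ sets of size $m$, and sum over $m$. This gives $\Pr(\Xi>C(1+u))\le e^{-u}$, so $\mathbb E\,\Xi\le C$.

**Contamination.** Let $O=\{i:z_i\ne z_i^\circ\}$. Since $\eta\log^2(e/\eta)\le2$, we have $\eta n\ge C_0d/2$. By Chernoff's bound, Markov's inequality and (F1), we may assume
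$$
|O|\le2\eta n,\qquad\Xi\le C,\qquad\|P_n^\circ[xx^\top]-I\|\le2\lambda .
$$
Any $g\in[0,1]^n$ with $\sum_ig_i\le4\eta n$ is a convex combination of indicators of sets of size at most $5\eta n$. Hence
$$
\Big\|\frac1n\sum_ig_ix_i^\circ x_i^{\circ\top}\Big\|\le C\big(d/n+\ell(5\eta)\big)\le C\lambda . \tag{6}
$$
All clean points have $\|x_i^\circ\|^2\le2n$. Thus the indicator of the complement of $O$ is feasible in Step 1, and by (6) its value is at most $C\lambda$. It follows that $\|\hat P[xx^\top]-I\|\le C\lambda$.

Write $\hat P-P_n^\circ=\pi_+-\pi_-$. Here $\pi_+$ puts mass $a_i/n$ at $z_i$ for $i\in O$, and $\pi_-$ puts mass $(1-a_i1\{i\notin O\})/n$ at $z_i^\circ$. Their total masses are at most $2\eta$ and $4\eta$. By (6), $\|\pi_-[xx^\top]\|\le C\lambda$. Since $\pi_+=\hat P-P_n^\circ+\pi_-$, also $\|\pi_+[xx^\top]\|\le C\lambda$.

The first term is therefore at most $C\lambda$ on the functions in (a). By Cauchy–Schwarz, it is at most $C\sqrt{\eta k\lambda}\le C\sqrt k\lambda$ on $f_{A,h}$.

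**Sampling error in (a).** For the functions $1_S$, symmetrization and (F2) bound the expected supremum by $C\sqrt{d/n}$.

For $1_S\langle v,x\rangle^2$, it suffices, up to a factor 2, to take $v$ in a $1/4$-net of the sphere of size at most $9^d$. Symmetrize and condition on the sample. For fixed $v$, order the numbers $t_i=\langle v,x_i^\circ\rangle^2$ decreasingly. The definition of $\Xi$ gives
$$
\sum_{i\le d}t_i\le2\Xi d\log(en/d)\le C\Xi\sqrt{dn},\qquad t_i\le2\Xi\log(en/i)\quad(i>d).
$$
In particular, $\sum_{i>d}t_i^2\le C\Xi^2n$.

By (F2), the variable $\sup_S|\sum_{i>d}\epsilon_it_i1_S(z_i^\circ)|$ has mean at most $C\Xi\sqrt{dn}$. By the bounded differences inequality, it is sub-Gaussian about its mean with variance proxy $C\Xi^2n$. Its expected maximum over the net is thus at most $C\Xi\sqrt{dn}$. Add the first $d$ terms, divide by $n$ and average over the sample. The expected supremum is at most $C\sqrt{d/n}\le C\lambda$, and Markov's inequality applies.

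**Sampling error in (b).** Each $f_{A,h}$ has sub-Gaussian norm at most $C\sqrt k$. By linearity in $A$, it suffices, up to a factor 2, to take $A$ in a $1/2$-net of the operator norm ball of size at most $5^{dk}$. A union bound gives error at most
$$
C\sqrt{k(dk+\log|\mathcal H|)/n}\le C\big(k\lambda+\sqrt{k\log|\mathcal H|/n}\big).
$$

**Covariance error.** The functions in (a) depend on $y$ and at most two linear forms in $x$, and have second moment at most 3. The function $f_{A,h}$ depends on $y$ and at most $2k$ linear forms, and has second moment at most $k$. Lemma 4 in Appendix B bounds the third term by $C\lambda$ and $Ck\lambda$, respectively. ∎

### A.3 Proof of Theorem 1

Each list has at most $kC^{k(L+1)}=(k/\gamma)^{O(k)}$ points. At most $\lceil\gamma^{-1}\log(100k)\rceil\log_2(32N)$ scales are retained. This proves the bound on $|\mathcal C|$.

**Spectral bound.** The matrix $M(b,s)$ is positive semidefinite and has rank at most $k$. By slab accuracy and Weyl's inequality, every unit vector $v\perp W(b,s)$ has $v^\top M(b,s)v\le2\gamma$. Also, $t^3\varphi(t)\ge1/120$ on $[1/2,4]$. Lemma 1 therefore gives
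$$
w_j\|\Pi_{W(b,s)^\perp}(\beta_j-b)\|^2\le120\gamma s^2
\quad\text{whenever}\quad \frac s4\le\sqrt{\sigma_j^2+\|\beta_j-b\|^2}\le2s . \tag{7}
$$

**Refinement halves the distance.** Let $j$ be heavy, $\sigma_j\le t$ and $\|\beta_j-b\|\le t$. The part of $\beta_j-b$ orthogonal to $W(b,t)$ has norm at most $t/4$. This is trivial if $\|\beta_j-b\|\le t/4$, and otherwise follows from (7). Hence $\mathrm{Refine}(\{b\},t,1/4)$ contains a point within $t/2$ of $\beta_j$.

**The invariant.** We claim that
$$
\mathrm{dist}(\beta_j,\mathcal L_s)\le s\quad\text{for every heavy }j\text{ with }\sigma_j\le s . \tag{8}
$$
This holds at $s=2^B$. Assume it at scale $s$, and let $b\in\mathcal L_s$ be within $s$ of such a $\beta_j$. Under component $j$, the residual $y-\langle b,x\rangle$ has variance at most $2s^2$. So $P^*(S(b,s))\ge w_j/2$, and $b$ is not discarded by Prune.

Conversely, each $b'$ that is not discarded satisfies
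$$
\gamma\le P^*(S(b',s))\le\max_l\frac{s}{\|\beta_l-b'\|}.
$$
It therefore lies within $s/\gamma$ of some $\beta_l$. No $k+1$ such points are pairwise more than $2s/\gamma$ apart, so the greedy selection is maximal. Some selected point is thus within $s+2s/\gamma\le2^Ls$ of $\beta_j$. The next $L+1$ refinements reduce this distance to $s/2$, which proves (8).

**The right scale is retained.** Let $s_j$ be the power of two with $s_j/2<\sigma_j\le s_j$. Draw $z$ from component $j$ of $P_{\theta^*}^\Sigma$. By (8), some $b\in\mathcal L_{s_j}$ has residual variance at most $2.1s_j^2$. Hence $\Pr(s(z)\le s_j)\ge1/2$.

Every slab $S(b,s)$ has probability at most $s/\sigma_j$ under this component. Summing over dyadic $s\le s_j/(16N)$ gives
$$
\Pr\big(s(z)\le s_j/(16N)\big)\le\frac{2N}{\sigma_j}\cdot\frac{s_j}{16N}\le\frac14 .
$$
A point from $\mathcal D$ therefore causes $s_j$ to be retained with probability at least $w_j/4-\gamma\ge\gamma$. A union bound shows that all the $s_j$ are retained with probability at least $0.99$.

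Finally, apply (7) at scale $s_j$ to the point given by (8). The last refinement contains $c_j$ with
$$
w_j\|\beta_j-c_j\|^2\le120\gamma s_j^2+\gamma^2s_j^2\le484\gamma\sigma_j^2 . \qquad ∎
$$

### A.4 Proof of Theorem 2

**The base point.** Use the pairs $(c_j,s_j)$ of the heavy components, and let $V$ be the span of these $c_j$. For every $j\le k$, write $\nu_j=\Pi_V\beta_j$ and $\delta_j=\Pi_{V^\perp}\beta_j$. For heavy $j$, (4) gives
$$
w_j\|\delta_j\|^2\le484\gamma\sigma_j^2,\qquad\|\delta_j\|\le\sigma_j/2,\qquad\|\nu_j-c_j\|\le\sigma_j/2 . \tag{9}
$$
The grids thus contain choices with $\|\tilde\nu_j-\nu_j\|\le\gamma\sigma_j$ and $\sigma_j\le\tilde\sigma_j\le(1+\gamma)\sigma_j$.

Put $w_j'=\gamma\lfloor w_j/\gamma\rfloor$ for heavy $j$, and $w_j'=0$ otherwise. Then $\sum_jw_j'\ge1-2000k\gamma\ge1/2$. The normalized weights $\tilde w=w'/\sum_jw_j'$ are among those enumerated, and
$$
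\tilde w_j\le2w_j,\qquad\sum_{j\le k}|\tilde w_j-w_j|\le4000k\gamma . \tag{10}
$$

Let $U^*$ have columns $\delta_j/\tilde\sigma_j$ for heavy $j$. By (9) and (10), it satisfies (3). By (10) and Lemma 5 in Appendix B,
$$
\mathrm{TV}(P_{\theta(U^*)},P^*)\le Ck\gamma . \tag{11}
$$

**The objective at $U^*$.** Let $\tau_j^2=\sigma_j^2+\|\delta_j\|^2$. Under component $j$, the residual $r=y-\langle\nu_j,x\rangle$ is $N(0,\tau_j^2)$ and is independent of $\Pi_Vx$. Moreover,
$$
\mathbb E[\Pi_{V^\perp}x\mid\Pi_Vx,y]=\delta_jr/\tau_j^2 .
$$
Hence every bounded function $h$ of $(\Pi_Vx,y)$ satisfies
$$
P^*[\Pi_{V^\perp}x\,h^\top]=\int mh^\top d\mu,\qquad m=-\sum_{j\le k}w_j\delta_j\,\varphi'_{\tau_j}(y-\langle\nu_j,x\rangle).
$$

We compare $m$ with
$$
U^*\psi=-\sum_{j\text{ heavy}}\tilde w_j\delta_j\,\varphi'_{\tilde\sigma_j}(y-\langle\tilde\nu_j,x\rangle).
$$
Every $j$, heavy or light, has $\|\delta_j\|\int|\varphi'_{\tau_j}|\le\|\delta_j\|/\tau_j\le1$. By (10), replacing $w$ by $\tilde w$ in $m$ costs at most $4000k\gamma$. For heavy $j$, we have $|\tau_j-\tilde\sigma_j|\le\|\delta_j\|+\gamma\sigma_j$. Lemma 5, (9) and (10) now give
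$$
\int\|m-U^*\psi\|\,d\mu\le4000k\gamma+C\sum_{j\text{ heavy}}\tilde w_j\frac{\|\delta_j\|(\|\delta_j\|+\gamma\sigma_j)}{\sigma_j^2}\le Ck\gamma .
$$
Since $\|vh_T^\top\|_*\le\|v\|$ for every vector $v$, we obtain $F(U^*)\le\Delta+Ck\gamma$.

**Conclusion.** Let $E=\hat U-U^*$. By (3), $\|E\|\le2\sqrt k$. Lemma 3 gives
$$
\int\|E\psi\|\,d\mu\le F(\hat U)+F(U^*)+2\gamma\le2\Delta+Ck\gamma .
$$
By (3), the remainder in Lemma 2 is at most $1000k\gamma$. Thus $\mathrm{TV}(P_{\theta(\hat U)},P_{\theta(U^*)})\le\Delta+Ck\gamma$. Combine this with (11). ∎

### A.5 Proofs of Theorem 3 and the Corollaries

**Proof of Theorem 3.** Let $\lambda$ be the smallest number $2^i\varepsilon/k$, $i\ge0$, that is at least $\ell(\eta^*)$. Then $k\lambda\le2k\ell(\eta^*)+\varepsilon$. If $4000kC_1\lambda>1$, the claim is trivial for large $C$.

Otherwise the algorithm tries this $\lambda$. Proposition 1(a) and Theorem 1 give (4). The base point of Theorem 2 is independent of batch 3, and $\log|\mathcal T|\le Ck^2\log(k/\varepsilon)$. Proposition 1(b) and (5) give $\Delta\le C(k\lambda+\varepsilon)$. Some candidate $\theta_0$ therefore has $\mathrm{TV}(P_{\theta_0},P^*)\le Ck\lambda$.

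The selection step is that of Yatracos (1985). The family $\mathcal A$ is independent of batch 4, and $\log|\mathcal A|\le Ck^2\log(k/\varepsilon)$. Each of its sets depends on $y$ and at most $2k$ linear forms in $x$. By Hoeffding's inequality and Lemma 4, with probability at least $0.99$,
$$
\Delta':=\max_{A\in\mathcal A}|P_n(A)-P^*(A)|\le\eta^*+C\varepsilon .
$$
The total variation distance between two candidates is attained on a set in $\mathcal A$. Hence
$$
\mathrm{TV}(P_{\hat\theta},P_{\theta_0})\le2\max_{A\in\mathcal A}|P_{\theta_0}(A)-P_n(A)|+\varepsilon\le2\,\mathrm{TV}(P_{\theta_0},P^*)+2\Delta'+\varepsilon .
$$
The triangle inequality gives the claim. Each of the four batches fails with probability at most $0.01$, as does the simulation in Section 5. ∎

**Proof of Corollary 1.** Apply Theorem 3 with $\Sigma=I$, an optimal $\theta^*$ and $\varepsilon/C$ in place of $\varepsilon$. Then use the triangle inequality. ∎

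**Proof of Corollary 2.** Compute the empirical second moment $\hat\Sigma$ of $x$ from a fifth batch, and replace $x$ by $\hat\Sigma^{-1/2}x$. By (F1) and (5), with probability at least $0.99$, the new covariance $\Sigma$ has $\|\Sigma-I\|\le\varepsilon/k$. On this event, the transformed optimal parameter $\theta^*$ has coefficient norms at most $2^{B+1}$.

In the new coordinates, $\mathrm{err}(\theta)=\mathrm{TV}(\mathcal D,P_\theta^\Sigma)$. Apply Theorem 3 with $B+1$. The conditional total variation distance between $\hat\theta$ and $\theta^*$ is a bounded function of $2k$ linear forms in $x$. Lemma 4 therefore gives
$$
\mathrm{TV}(P^\Sigma_{\hat\theta},P^\Sigma_{\theta^*})\le\mathrm{TV}(P_{\hat\theta},P_{\theta^*})+C\varepsilon .
$$
Use the triangle inequality, rescale $\varepsilon$ and return to the original coordinates. ∎

### A.6 Proof of Theorem 4

**Part (a).** Take $2^d$ vectors in the ball of radius $R=C\varepsilon\le1$ with pairwise distances at least $R/2$. The corresponding laws $G_{\beta,1}$ have pairwise Kullback–Leibler divergence at most $2R^2$. Their pairwise total variation distance is at least $cR>2\varepsilon$. Fano's inequality gives the claim.

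**A family for parts (b) and (c).** Let $2q+1\le k$, $\sigma=1/(8q)$ and $\rho=\sqrt{1-\sigma^2}$. For $\alpha\in(0,1]$ and unit vectors $v=(v_1,\dots,v_q)$, define
$$
P_v=(1-\alpha)Q+\frac{\alpha}{2q}\sum_{j\le q}\big(G_{\rho v_j,\sigma}+G_{-\rho v_j,\sigma}\big).
$$
The union of the slabs $S(\pm\rho v_j,2\sigma)$ has probability at most $0.4$ under $Q$ and at least $0.95$ under each other component. Thus
$$
\mathrm{TV}(P_v,Q)\ge\alpha/2 . \tag{12}
$$
Let $H_i$ be the orthonormal Hermite polynomials. Mehler's formula gives, in $L^2(Q)$,
$$
\frac{dP_v}{dQ}=1+\frac\alpha q\sum_{j\le q}\sum_{i\ge1}\rho^{2i}H_{2i}(y)H_{2i}(\langle v_j,x\rangle). \tag{13}
$$
We also use $\mathbb E[H_i(\langle u,x\rangle)H_l(\langle u',x\rangle)]=1\{i=l\}\langle u,u'\rangle^i$ for unit vectors $u,u'$.

**Part (b).** We follow the moment-matching method of Diakonikolas, Kane and Stewart (2017). Take $q=1$, $K=12m$ and $R^2=\log(1/\alpha)$, with $\alpha$ small in terms of $m$. With $t=\langle v,x\rangle$, write $dP_v/dQ=1+\alpha(g_0(t,y)-1)$. Then $g_0(t,y)\varphi(t)$ is the density of $\frac12N(\rho y,\sigma^2)+\frac12N(-\rho y,\sigma^2)$. The moment gaps
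$$
\kappa_i(y)=\int t^i(g_0(t,y)-1)\varphi(t)\,dt
$$
satisfy $\kappa_0=\kappa_1=0$ and $|\kappa_i(y)|\le C_m(1+|y|)^K$ for $i\le K$.

Let $p_0,\dots,p_K$ be polynomials on $[-1,1]$, extended by zero, with $\int p_i(u)u^l\,du=1\{i=l\}$ for $0\le l\le K$. Define
$$
g_1(t,y)=\frac1{\varphi(t)}\sum_{i=2}^K\kappa_i(y)R^{-i-1}p_i(t/R),\qquad
\frac{d\mathcal D_v}{dQ}=1+\alpha1\{|y|\le R\}(g_0-1-g_1).
$$
On $|y|\le R$ we have $|g_1|\le C_mR^K\alpha^{-1/2}$, so this density is nonnegative for small $\alpha$. Given $y$, the moments of $t$ of orders $0,\dots,K$ under $\mathcal D_v$ are those of $N(0,1)$. In particular, $\mathcal D_v$ is a probability distribution. Since the sum defining $g_1$ starts at $i=2$,
$$
\mathrm{TV}(\mathcal D_v,P_v)\le\alpha\,Q(|y|>R)+\alpha\,Q[|g_1|]\le C_m\alpha/\log(1/\alpha).
$$
Choose $\alpha$ so that the right side equals $\eta$. For small $\eta$, we then have $\alpha\ge\eta\log(1/\eta)/(2C_m)$. By (12), $\mathrm{TV}(\mathcal D_v,Q)\ge\alpha/3$.

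Let $e_v=d\mathcal D_v/dQ-1$. The number $\chi=Q[e_v^2]$ is finite and does not depend on $d$ or $v$. Moment matching gives $|Q[e_ve_{v'}]|\le\chi|\langle v,v'\rangle|^{K+1}$. Random sign vectors provide $e^{c\sqrt d}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value.

Suppose a query $f$ has $|Q[fe_v]|>d^{-m}$ for $J$ of these vectors. Cauchy–Schwarz, applied to a signed sum of the corresponding $e_v$, gives
$$
J^2d^{-2m}\le J\chi+J^2\chi d^{-3m}.
$$
Hence $J\le2\chi d^{2m}$ for large $d$.

Let the oracle answer $Q[f]$ whenever this is allowed. For a uniformly random $v$ in the family, all $d^m$ answers agree with those under $Q$ with probability $1-o(1)$. No output is within $\alpha/7$ of both $Q$ and $\mathcal D_v$. Both have $\mathrm{opt}\le\eta$, so the algorithm cannot attain this error with probability $2/3$ on all of these inputs.

**Part (c).** Take $q=\lfloor(k-1)/2\rfloor\ge k/4$ and $\alpha=8\varepsilon$. Draw the $v_j$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, conditioned on $\|\sum_jv_jv_j^\top\|\le2$. This event has probability at least $1/2$, because the Gram matrix has expected squared Frobenius distance at most $q^2/d$ from the identity.

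Put $D=d/16$ and $\Lambda=2n\alpha^2/q^2\le d/16$. For independent draws $v,v'$, let $Y=\sum_{j,l}\langle v_j,v_l'\rangle^2$. By (13), the degree-$4i$ parts of $dP_v/dQ$ and $dP_{v'}/dQ$ have inner product in $[0,\alpha^2Y^i/q^2]$ for $i\ge1$. The projection of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $D$ therefore has squared norm at most
$$
\mathbb E\sum_{r\le D}Y^r\,[z^r]\exp\Big(\frac{\Lambda z}{1-z}\Big).
$$
For $r\ge1$, the coefficient is $\sum_{s=1}^r\binom{r-1}{s-1}\Lambda^s/s!\le(\Lambda+r)^r/r!$. The squared norm is thus at most $\mathbb E\,e^{dY/8}$.

Fix $v'$ and let $A=\sum_lv_l'v_l'^\top$. For an unconditioned sign vector $u\in\{\pm d^{-1/2}\}^d$ and a standard Gaussian vector $g$,
$$
\mathbb E_u\,e^{d\,u^\top Au/8}=\mathbb E_{u,g}\,e^{\sqrt d\,\langle A^{1/2}g,u\rangle/2}\le\mathbb E_g\,e^{g^\top Ag/8}\le2^{q/2}.
$$
Multiplying over $j$ and accounting for the conditioning gives $\mathbb E\,e^{dY/8}\le2^{1+q^2/2}$. The first assertion follows by Cauchy–Schwarz.

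For the second, we validate the learner on held-out data, as in Ding et al. (2025). Run it on the first $n$ samples, and let $A$ now be the set where the density of its output exceeds that of $Q$. Accept if the frequency of $A$ among the other $n$ samples exceeds its frequency among $n$ simulated samples from $Q$ by at least $\varepsilon$.

Under $\mathbb Q$, Hoeffding's inequality bounds the acceptance probability by $e^{-n\varepsilon^2/2}\le e^{-cd}$. Under $P_v$, a successful output is at distance at least $3\varepsilon$ from $Q$ by (12), so $P_v(A)-Q(A)\ge2\varepsilon$. The test therefore accepts with probability at least $\frac23(1-e^{-cd})\ge\frac12$. ∎

## Appendix B. Additional Lemmas

**Lemma 4 (Change of Covariance).** *Suppose $f$ depends only on $(\Pi_Wx,y)$, where $\dim W\le q$. If $\|\Sigma-I\|\le\lambda$ and $(q+1)\lambda^2\le1/2$, then every mixture $\theta$ satisfies*
$$
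|P_\theta^\Sigma[f]-P_\theta[f]|\le C\sqrt{q+1}\,\lambda\,P_\theta[f^2]^{1/2}.
$$

**Proof.** Consider component $j$ and let $W'=W+\mathrm{span}(\beta_j)$. The law of $y$ given $\Pi_{W'}x$ is the same under both designs. Let $\lambda_i$ be the eigenvalues of the compression of $\Sigma$ to $W'$. The $\chi^2$-divergence between the two laws of $(\Pi_{W'}x,y)$ is
$$
\prod_i\big(1-(\lambda_i-1)^2\big)^{-1/2}-1\le C(q+1)\lambda^2 .
$$
Apply Cauchy–Schwarz, and average over $j$ using Jensen's inequality. ∎

**Lemma 5 (Continuity in the Parameters).** *For $i\in\{0,1\}$,*
$$
\int\big|\varphi_\sigma^{(i)}(y-\langle\beta,x\rangle)-\varphi_{\sigma'}^{(i)}(y-\langle\beta',x\rangle)\big|\,d\mu\le C\,\frac{\|\beta-\beta'\|+|\sigma-\sigma'|}{\min(\sigma,\sigma')^{i+1}} .
$$

**Proof.** By scaling, the derivatives of $\varphi_\sigma^{(i)}(y-a)$ in $a$ and in $\sigma$ have $L^1(dy)$ norm at most $C\sigma^{-i-1}$. Integrate along a segment and use $\mathbb E|\langle\beta-\beta',x\rangle|\le\|\beta-\beta'\|$. ∎

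## References

- A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari and S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. *STOC*, 2022.
- P. Bickel. One-step Huber estimates in the linear model. *JASA*, 1975.
- P. Chen, A. Fannjiang and G.-R. Liu. Phase retrieval with one or two diffraction patterns by alternating projections with the null initialization. *J. Fourier Anal. Appl.*, 2018.
- S. Chen, J. Li and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*, 2020.
- Y. Chen, X. Yi and C. Caramanis. A convex formulation for mixed regression with two components: minimax optimal rates. *COLT*, 2014.
- R. De Veaux. Mixtures of linear regressions. *Comput. Statist. Data Anal.*, 1989.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
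- I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.
- I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- I. Diakonikolas, W. Kong and A. Stewart. Efficient algorithms and lower bounds for robust linear regression. *SODA*, 2019.
- J. Ding, Y. Hua, L. Slot and D. Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. Preprint, 2025.
- N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.
- H. He and G. Cheng. Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701, 2026.
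- M. Jordan and R. Jacobs. Hierarchical mixtures of experts and the EM algorithm. *Neural Computation*, 1994.
- D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. Preprint, 2019.
- J. Kwon and C. Caramanis. EM converges for a mixture of many linear regressions. *AISTATS*, 2020.
- J. Kwon, N. Ho and C. Caramanis. On the minimax optimality of the EM algorithm for learning two-component mixed linear regression. *AISTATS*, 2021.
- Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
- Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. *COLT*, 2018.
- A. Liu and A. Moitra. Learning GMMs with nearly optimal robustness guarantees. *COLT*, 2022.
- Y. Luo and A. R. Zhang. Low-rank tensor estimation via Riemannian Gauss-Newton: statistical optimality and second-order convergence. *JMLR*, 2023.
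- R. Quandt. A new approach to estimating switching regressions. *JASA*, 1972.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
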